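\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\EMD}{EMD}
\DeclareMathOperator{\sh}{sh}
\newcommand{\nor}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\title{On Orbit Distributions and the Optimal Embedding of\\ Earth Mover's Distance in $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the earth mover's distance between $s$-point multisets in $\ell_1$ embeds in $L_1$ with distortion at most $1+17\ln s$, whatever the dimension. The order is optimal, and improves on the $O(\log s\log d)$ bound of Andoni, Indyk and Krauthgamer. By viewing orbits as distributions, we deduce that the cyclic shift distance on $n$-bit strings has $L_1$ distortion $\Theta(\log n)$. We also prove that this distance has sketches of constant size only for approximation factors $\Omega(\log n)$, which answers a question of Andoni.
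\end{abstract}

\section{Introduction}

Many objects are compared as unordered collections of feature vectors: a document through its word embeddings, an image through its local descriptors. The standard measure of dissimilarity for such data is the earth mover's distance (EMD), the cost of the cheapest matching between two collections. Hashing, sketching and nearest neighbor search are much easier for the $\ell_1$ norm than for a matching cost, so one would like to encode each collection as a single vector. We determine how much accuracy such an encoding must lose, when a collection has $s$ points and the features lie in $\ell_1$ of arbitrary dimension.

Our view of orbits as distributions follows the work of Anselmi, Rosasco and Poggio on invariant representations \cite{ARP}. They identify an orbit of a group with a probability distribution, probe that distribution by thresholding random one dimensional projections, and pool the responses by averaging. Pooling makes the result invariant, and having enough projections makes it selective. They compare representations in a Kolmogorov--Smirnov metric and do not study matching distances. An unordered collection is an orbit of the permutation group, and our embedding resembles this scheme. We use thresholds jointly, in layers of increasing resolution, and record how the pooled position changes from one layer to the next.

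Embeddings of EMD in $\ell_1$ go back to Charikar \cite{Charikar} and to Indyk and Thaper \cite{IT}, whose distortion grows linearly with the dimension $d$. Khot and Naor \cite{KN} showed that this is unavoidable for unrestricted measures on $\{0,1\}^d$, and their results give a lower bound $\Omega(\log s)$ for collections of size $s$. Andoni, Indyk and Krauthgamer \cite{AIK} obtained distortion $O(\log s\log d)$ on the cube, and $O(\log s\log (d\Delta))$ on a grid of side $\Delta$. They also proved that sketches of constant size cannot achieve approximation $o(\log s)$. To our knowledge, the gap between these bounds has been open since 2008.

Later work came close to $\log s$ by giving up the requirement of an embedding. The estimator of Chen, Jayaram, Levi and Waingarten \cite{CJLW} uses a tree whose weights depend on both collections being compared. The hashing scheme of Jayaram, Waingarten and Zhang \cite{JWZ} depends on the data set and has approximation $\log s\cdot\mathrm{poly}(\log\log s)$.

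The same gap appears for Hamming distance up to cyclic shifts, whose $L_1$ distortion lies between $\Omega(\log n)$ \cite{KN} and $O(\log^2 n)$ \cite{AIK}. Andoni \cite{Andoni} asked whether this distance nevertheless has sketches with constant size and constant approximation. Larger and more accurate sketches for it are studied in \cite{GKKPU}.

The central result of this paper is an embedding of EMD with distortion $1+17\ln s$. It does not depend on a data set, and the bound involves neither the dimension nor the range of the coordinates. It closes the gap for embeddings and for sketches of constant size, and gives near neighbor search with approximation $O(\log s)$. It follows that taking the quotient by a finite group $\G$ of isometries increases $L_1$ distortion by a factor $O(\log|\G|)$ at most. A separate argument answers Andoni's question in the negative and locates the threshold at $\Theta(\log n)$.

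Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:sk} relates it to sketching. The embedding is constructed and analyzed in Section~\ref{sec:main} and applied to orbits in Section~\ref{sec:orb}. Section~\ref{sec:shift} contains the lower bound for shifts, and Section~\ref{sec:end} some closing remarks.

\section{Clouds, Orbits and Their Representations}\label{sec:def}

Let $(X,d)$ be a metric space. A \emph{cloud} is a finite multiset of points of $X$, and $\M_s(X)$ is the set of clouds with $s$ points. Counts and sums over a cloud always include multiplicities.

\begin{definition}[Earth Mover's Distance]
For $A=\{x_1,\dots,x_s\}$ and $A'=\{x'_1,\dots,x'_s\}$, let
$$
\EMD(A,A')=\min_{\pi}\sum_{i=1}^s d(x_i,x'_{\pi(i)}),
$$
where $\pi$ ranges over the permutations of $\{1,\dots,s\}$.
\end{definition}

If a finite group $\G$ acts on $X$ by isometries, the set of orbits $X/\G$ carries the metric $d_\G(x,y)=\min_{g\in\G}d(x,gy)$.

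\begin{example}
Let $X=\{0,1\}^n$ with the Hamming distance, and let $\Z_n$ act by cyclic shifts. The orbit metric is the \emph{shift distance}, denoted by $\sh(x,y)$.
\end{example}

\begin{definition}[Distortion]
The $L_1$ distortion $c_1(Y)$ of a metric space $(Y,d)$ is the infimum of the numbers $D$ for which some map $f$ from $Y$ to an $L_1$ space satisfies
$$
d(y,y')\le\nor{f(y)-f(y')}\le D\,d(y,y')\qquad\text{for all }y,y'\in Y.
$$
\end{definition}

Our maps will be random. The first property below is a quantitative form of the selectivity of \cite{ARP}.

\begin{definition}[Selective and Stable Representation]
A random map $\Phi$ from a finite metric space $Y$ to $\ell_1$ is \emph{metrically selective} if, almost surely,
$$\nor{\Phi(y)-\Phi(y')}\ge d(y,y')\qquad\text{for all }y,y'\in Y.$$
It is \emph{$D$-stable} if $\E\nor{\Phi(y)-\Phi(y')}\le D\,d(y,y')$ for all $y,y'\in Y$.
\end{definition}

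A map with both properties shows that $c_1(Y)\le D$. Indeed, fix $y_0$ and send $y$ to the random vector $\Phi(y)-\Phi(y_0)$. The integrable $\ell_1$-valued random vectors form an $L_1$ space.

\section{From Low Distortion to Short Sketches}\label{sec:sk}

In the sketching model, two players share random bits, and each sends a summary of its own input to a referee. The referee must decide, with success probability at least $0.9$, whether the inputs are at distance at most $r$ or at least $cr$. The number $c$ is the approximation factor. The link with embeddings is standard \cite{KOR,HIM}, and we need it in the following form.

\begin{theorem}\label{thm:hash}
Let $\Phi$ be metrically selective and $D$-stable. For every $\beta>0$ there is a random function $h$ on $Y$ such that
$$
e^{-\beta D d(y,y')}\le\PP[h(y)=h(y')]\le e^{-\beta d(y,y')}.
$$
In particular, $Y$ has sketches of $O(1)$ bits with approximation $2D$.
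\end{theorem}

\begin{proof}
Cut each coordinate axis by an independent Poisson process of rate $\beta$, and let $h(y)$ list the intervals containing the coordinates of $\Phi(y)$. Given $\Phi$, a collision has probability $\exp(-\beta\nor{\Phi(y)-\Phi(y')})$. Selectivity gives the upper bound. Stability and Jensen's inequality give the lower bound.

For the sketch, take $\beta=1/(Dr)$ and assign an independent fair bit to each value of $h$. The players' bits agree with probability at least $(1+e^{-1})/2$ in the near case, and at most $(1+e^{-2})/2$ in the far case. A constant number of repetitions separates the two.
\end{proof}

\begin{remark}[Near Neighbor Search]\label{rem:ann}
Let $0<\rho<1$, $c=D/\rho$ and $\beta=1/(cr)$. Points within distance $r$ then collide with probability at least $e^{-\rho}$, and points beyond distance $cr$ with probability at most $e^{-1}$. By \cite{HIM}, such a family solves $c$-approximate near neighbor search among $M$ points, with constant success probability. It uses $O(M^{1+\rho})$ table entries, and $O(M^\rho\log M)$ hash and distance evaluations per query.
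\end{remark}

\section{Hierarchical Representation of Clouds}\label{sec:main}

After defining the representation, we analyze it in three steps.
\begin{enumerate}
\item The difference between two representations pays for a matching between the clouds.
\item The average distance from a point to the points of its cell, integrated over all resolutions, is at most $\ln s$ in expectation.
\item The effect of moving one point is controlled by this integral.
\end{enumerate}

\subsection{Thresholded Projections}

Let $X\subset\ell_1^d$ be finite, and let $H$ be the Heaviside function, with $H(0)=1$. For each coordinate direction $e_i$, list the values $v_1<\dots<v_p$ taken by $\langle x,e_i\rangle$ on $X$. For $l<p$, introduce the binary measurement
$$
x\mapsto H(v_l-\langle x,e_i\rangle),\qquad\text{with weight }v_{l+1}-v_l .
$$
The measurements in direction $e_i$ that distinguish $x$ from $y$ have total weight $|\langle x-y,e_i\rangle|$. Replacing each point by its list of responses is therefore an isometry into a weighted cube.

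\begin{ass}
Until Section~\ref{sec:thm}, the data space is $\Omega=\{0,1\}^K$, viewed inside $\R^K$ with the norm $\nor{z}=\sum_a w_a|z_a|$, where all $w_a>0$.
\end{ass}

\subsection{Pooling over Nested Cells}

Measurement $a$ becomes available at a random time $T_a$. These times are independent, and $T_a$ is exponential with rate $w_a$. Almost surely they are positive, finite and distinct. The \emph{cell} of $x$ at time $t$ is
$$
C_t(x)=\{y\in\Omega : y_a=x_a\text{ whenever }T_a\le t\}.
$$
Let $U$ be uniform on $[0,1)$ and independent of the $T_a$, and put $t_j=e^{j+U}$ for $j\in\Z$. The cells at time $t_j$ partition $\Omega$, and we call this partition \emph{layer} $j$. Each cell $C$ of layer $j$ lies in a unique cell $C^-$ of layer $j-1$. All sufficiently low layers consist of $\Omega$ alone, and all sufficiently high layers consist of singletons.

For a cloud $A$, let $N_A(C)$ be the number of its points in $C$. When $N_A(C)>0$, let
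$$
z_A(C)=\frac1{N_A(C)}\sum_{x\in A,\ x\in C}x,
\qquad
\xi_{j,C}(A)=z_A(C)-z_A(C^-).
$$

\begin{definition}[Centroid Increment Representation]
For each cell $C$ of layer $j$ and each integer $k\ge1$, called a \emph{slot} of $C$, set
$$
\Phi_j(A)(C,k)=
\begin{cases}
\xi_{j,C}(A)&\text{if }k\le N_A(C),\\
0&\text{otherwise.}
\end{cases}
$$
The representation of $A$ is
$$
\Phi(A)=\Big(\sum_{x\in A}x,\ \big(\Phi_j(A)\big)_{j\in\Z}\Big).
$$
Its norm is the sum of the norms of all its $\R^K$-valued entries.
\end{definition}

We set $\Phi_j(A)(C,k)=0$ for subsets $C$ that are not cells of layer $j$, so that the target is a fixed space isometric to $\ell_1$. Only finitely many entries are nonzero, since $\Phi_j$ vanishes when layers $j$ and $j-1$ coincide. The definition applies to clouds of any size, including the empty one.

\subsection{Selectivity via Matching}

\begin{theorem}\label{thm:sel}
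Almost surely, $\EMD(A,A')\le\nor{\Phi(A)-\Phi(A')}$ for all $A,A'\in\M_s(\Omega)$.
\end{theorem}

\begin{proof}
Go through the layers from fine to coarse, starting from the singletons. In each cell, match as many still unmatched points of $A$ to still unmatched points of $A'$ as possible. Once a cell has been processed, its unmatched points all belong to the same cloud. We end with a perfect matching in which exactly $\min(N_A(C),N_{A'}(C))$ pairs lie inside each cell $C$.

For $x\in A$ the increments telescope:
$$
x=z_A(\Omega)+\sum_j\xi_{j,C_{t_j}(x)}(A).
$$
The same holds for $A'$. For a matched pair $(x,x')$ we obtain
\begin{align*}
\nor{x-x'}\le{}&\nor{z_A(\Omega)-z_{A'}(\Omega)}
+\sum_{(j,C):\,x,x'\in C}\nor{\xi_{j,C}(A)-\xi_{j,C}(A')}\\
&+\sum_{(j,C):\,x\in C,\,x'\notin C}\nor{\xi_{j,C}(A)}
+\sum_{(j,C):\,x\notin C,\,x'\in C}\nor{\xi_{j,C}(A')}.
\end{align*}
Now sum over the $s$ pairs. The first term gives the distance between the first entries of $\Phi(A)$ and $\Phi(A')$. For a cell $C$ of layer $j$, write $N=N_A(C)$ and $N'=N_{A'}(C)$. Its total contribution is
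$$
\min(N,N')\nor{\xi_{j,C}(A)-\xi_{j,C}(A')}
+(N-N')_+\nor{\xi_{j,C}(A)}+(N'-N)_+\nor{\xi_{j,C}(A')},
$$
where terms with coefficient zero are omitted. This is exactly
$\sum_k\nor{\Phi_j(A)(C,k)-\Phi_j(A')(C,k)}$.
\end{proof}

\subsection{A Probabilistic Approach to Stability}

\subsubsection{The Radius of a Cell}

For a cloud $A$ and a point $x\in A$, define
$$
R_{A,x}(t)=\nor{x-z_A(C_t(x))}.
$$
Since $x$ is a vertex of the cube, this is the average distance from $x$ to the points of $A$ in its cell. It is also the relative rate at which the cell loses points, which explains the next bound.

\begin{theorem}\label{thm:rad}
If $A$ has at most $s$ points and $x\in A$, then
$$
\int_0^\infty\E R_{A,x}(t)\,dt\le\ln s .
$$
\end{theorem}

\begin{proof}
Fix a measurement $b$. Consider the points of $A$ that agree with $x$ on every $a\ne b$ with $T_a\le t$. Let $q_b(t)$ be the fraction of them that differ from $x$ at $b$. The point $x$ is among them, so $q_b(t)<1$. The process $q_b$ is independent of $T_b$.

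The $b$-th coordinate of $x-z_A(C_t(x))$ has absolute value $q_b(t)$ if $T_b>t$, and is zero otherwise. Hence
$$
R_{A,x}(t)=\sum_b w_b\,q_b(t)\,\one\{T_b>t\}.
$$
By independence, and since $T_b$ has density $w_be^{-w_bt}$,
$$
\int_0^\infty\E R_{A,x}(t)\,dt
=\sum_b\int_0^\infty w_be^{-w_bt}\,\E q_b(t)\,dt
=\E\sum_b q_b(T_b).
$$
At time $T_b$, the count $N_A(C_t(x))$ is multiplied by $1-q_b(T_b)$. This count starts at no more than $s$ and ends at no less than $1$. Therefore
$$
\sum_b q_b(T_b)\le-\sum_b\ln\big(1-q_b(T_b)\big)\le\ln s. \qedhere
$$
\end{proof}

\subsubsection{Moving One Point}

\begin{theorem}\label{thm:stab}
For all $A,A'\in\M_s(\Omega)$,
$$
\E\nor{\Phi(A)-\Phi(A')}\le(1+17\ln s)\EMD(A,A').
$$
\end{theorem}

\begin{proof}
Following an optimal matching, we can turn $A$ into $A'$ by flipping one coordinate of one point at a time, with total weight $\EMD(A,A')$. By the triangle inequality it suffices to treat one flip. So let $A$ and $A'$ be obtained from a cloud $B$ by adding $x$ and $x'$ respectively, where $x$ and $x'$ differ only at $a$. Put $w=w_a$. We show that the expected change of $\Phi$ is at most $(1+17\ln s)w$.

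The first entry of $\Phi$ changes by $w$. Let $j^*$ be the least $j$ with $t_j\ge T_a$.

\smallskip
\emph{Layers $j<j^*$.} Here $x$ and $x'$ lie in the same cell $C$, and the two clouds have the same counts in every cell. Put $N_j=N_A(C_{t_j}(x))$. The centroid of $C$ moves by $(x'-x)/N_j$, and that of $C^-$ by $(x'-x)/N_{j-1}$. No other centroid in these two layers moves. The affected entries are the $N_j$ occupied slots of $C$ and the $N_{j-1}-N_j$ occupied slots of the other cells inside $C^-$. Thus
\begin{align*}
\nor{\Phi_j(A)-\Phi_j(A')}
&=N_j\Big(\frac w{N_j}-\frac w{N_{j-1}}\Big)+(N_{j-1}-N_j)\frac w{N_{j-1}}\\
&=2w\Big(1-\frac{N_j}{N_{j-1}}\Big)\le 2w\ln\frac{N_{j-1}}{N_j}.
\end{align*}
The logarithms telescope, and so
\begin{equation}\label{eq:low}
\sum_{j<j^*}\nor{\Phi_j(A)-\Phi_j(A')}\le2w\ln s .
\end{equation}

\emph{Layers $j\ge j^*$.} We compare each cloud with $B$. Write $R=R_{A,x}$. For a cell $C$ with $x\in C$ and $N_B(C)>0$, the definition of the centroid gives
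\begin{equation}\label{eq:ins}
N_B(C)\big(z_A(C)-z_B(C)\big)=x-z_A(C).
\end{equation}
Take $C=C_{t_j}(x)$. Among the slots occupied for $B$, the centroid of $C$ enters $N_B(C)$ of them, and the centroid of $C^-$ enters $N_B(C^-)$ of them. Apply \eqref{eq:ins} to each of these two cells that meets $B$. It shows that adding $x$ changes these slots by at most $R(t_j)+R(t_{j-1})$ in total. There is also one new slot, whose content $z_A(C)-z_A(C^-)$ has norm at most $R(t_j)+R(t_{j-1})$. Hence
$$
\nor{\Phi_j(A)-\Phi_j(B)}\le2R(t_j)+2R(t_{j-1}).
$$
Summing over $j\ge j^*$ and using $t_{j+1}=et_j$, we get
$$
\sum_{j\ge j^*}\nor{\Phi_j(A)-\Phi_j(B)}\le\sum_{j\in\Z}F(t_j),
$$
where
$$
F(t)=R(t)\big(4\cdot\one\{T_a\le t\}+2\cdot\one\{t<T_a\le et\}\big).
$$
The function $F$ does not depend on $U$. Averaging over $U$ first gives
\begin{equation}\label{eq:int}
\E\sum_{j\in\Z}F(t_j)=\int_0^\infty\E F(t)\,\frac{dt}t .
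\end{equation}

We bound the two parts of $F$ separately. Let $A^0$ consist of the points of $A$ that agree with $x$ at $a$. On the event $T_a\le t$ we have $R(t)=R_{A^0,x}(t)$, and $R_{A^0,x}$ does not depend on $T_a$. Since $\PP[T_a\le t]\le wt$,
$$
\E\big[R(t)\one\{T_a\le t\}\big]\le wt\,\E R_{A^0,x}(t).
$$
On the event $T_a>t$, the value $R(t)$ is determined by the other times. Moreover, $\PP[T_a\le et\mid T_a>t]\le(e-1)wt$. Therefore
$$
\E\big[R(t)\one\{t<T_a\le et\}\big]\le(e-1)wt\,\E R(t).
$$
Insert these bounds in \eqref{eq:int}, and apply Theorem~\ref{thm:rad} to $A^0$ and to $A$. This yields
\begin{equation}\label{eq:high}
\E\sum_{j\ge j^*}\nor{\Phi_j(A)-\Phi_j(B)}\le\big(4+2(e-1)\big)w\ln s .
\end{equation}
The same bound holds with $A'$ in place of $A$.

Adding the first entry, \eqref{eq:low} and two copies of \eqref{eq:high} gives $w\big(1+(6+4e)\ln s\big)$. Finally, $6+4e<17$.
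\end{proof}

\subsection{The Embedding Theorem}\label{sec:thm}

\begin{theorem}\label{thm:main}
For every $s\ge1$ and every subset $X$ of an $L_1$ space,
$$
c_1\big(\M_s(X)\big)\le1+17\ln s .
$$
If $X$ is finite, then $\M_s(X)$ has sketches of $O(1)$ bits with approximation $2+34\ln s$.
\end{theorem}

\begin{proof}
A finite subset of $L_1$ is isometric to a subset of some $\ell_1^d$ \cite{DL}, and hence to a subset of a weighted cube. By Theorems~\ref{thm:sel} and~\ref{thm:stab}, the map $\Phi$ is metrically selective and $(1+17\ln s)$-stable. This gives the embedding for finite $X$, and Theorem~\ref{thm:hash} gives the sketch. Infinite $X$ is treated in Appendix~\ref{app:inf}.
\end{proof}

Both statements are optimal up to a constant factor, by the lower bounds of \cite{KN} and \cite{AIK}; see also Remark~\ref{rem:opt}. The theorem covers features in $\ell_p$ for $1\le p\le2$, since these spaces embed isometrically in $L_1$. On $\{0,1\}^d$ the hash functions take polynomial expected time (Appendix~\ref{app:comp}). Remark~\ref{rem:ann} then gives near neighbor search among $M$ clouds with approximation $(1+17\ln s)/\rho$ and expected query time $M^\rho\,\mathrm{poly}(s,d,\log M)$.

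\begin{remark}[Relation to Tree Embeddings]
Nested random partitions and the matching from fine to coarse are classical \cite{Charikar,IT,AIK}. There, each count is multiplied by a weight fixed in advance. Weighting the tree by average distances inside cells is due to \cite{CJLW}, who bound a quantity closely related to the one in Theorem~\ref{thm:rad}. Their weights are computed from the union of the two clouds, and so do not define an embedding. Telescoping logarithms of counts is familiar from \cite{FRT}, and exponential clocks on cuts are used in the analysis of explainable clustering \cite{GPSY,MS}.

The new ingredient is the use of \emph{vector} increments computed from one cloud alone. Disagreement between the centroids of two clouds is then itself recorded by the representation. In addition, a layer in which the cell of the moving point loses no points contributes nothing to \eqref{eq:low}. This is why the number of layers does not appear in the bound.
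\end{remark}

\section{Finite Group Invariant Representations}\label{sec:orb}

Let a finite group $\G$ act on $X$ by isometries. Following \cite{ARP}, we associate to $x$ the law of $gx$ for uniformly random $g$. Up to normalization, this is the cloud
$$
O(x)=\{gx:g\in\G\}\in\M_{|\G|}(X).
$$
In \cite{ARP} this law is shown to determine the orbit. When laws are compared by EMD, it also determines the distances between orbits, a fact used for lower bounds in \cite{KN}.

\begin{theorem}\label{thm:orb}
For every metric space $X$ and every finite group $\G$ acting on it by isometries,
$$
c_1(X/\G)\le(1+17\ln|\G|)\,c_1(X).
$$
In particular, the shift distance on $\{0,1\}^n$ has $L_1$ distortion $\Theta(\log n)$.
\end{theorem}

\begin{proof}
Every point of $O(x)$ is at distance at least $d_\G(x,y)$ from every point of $O(y)$. If $d(x,g_0y)=d_\G(x,y)$, then matching $gx$ with $gg_0y$ attains this value on every pair. Hence
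\begin{equation}\label{eq:orb}
\EMD(O(x),O(y))=|\G|\,d_\G(x,y).
\end{equation}
An embedding of $X$ in $L_1$ with distortion $D$ distorts the cost of every matching, and hence EMD, by at most $D$. Theorem~\ref{thm:main} now gives the inequality. For shifts, the matching lower bound $c_1(\{0,1\}^n/\Z_n)=\Omega(\log n)$ is proved in \cite{KN}.
\end{proof}

\section{Further Developments: Constant Size Sketches for Shifts}\label{sec:shift}

For $c>20$, let $P_c$ be the problem of deciding whether $\sh(x,y)<n/c$ or $\sh(x,y)>n/10$, with success probability $0.9$. The question in \cite{Andoni} is whether $P_c$ has sketches of $O(1)$ bits for some constant $c$. By \eqref{eq:orb} and Theorem~\ref{thm:main}, it has such sketches when $c\ge20(1+17\ln n)$. The distortion bound of \cite{KN} does not exclude smaller $c$, because a sketch need not come from an embedding and $P_c$ concerns a single scale.

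We prove a lower bound for all two-party protocols, with the convention that the transcript and the public coins determine the answer. The hard strings are thresholded responses to rotating templates.

\begin{theorem}\label{thm:lb}
For all sufficiently large $n$ and all $c>20$, every public-coin protocol for $P_c$ exchanges at least
$$
\frac{\log_2n}{4000\,c}-2
$$
bits. Consequently, $P_c$ has sketches of constant size for some $c=O(\log n)$, and for no $c=o(\log n)$.
\end{theorem}

\begin{proof}
We may assume $c\le\log_2n$, since otherwise the bound is negative. Put
$$
m=\lceil4\ln n\rceil,\qquad L=\lfloor\sqrt n\rfloor,\qquad\tau=\frac1{800c}.
$$
Let $\TT=\R/\Z$, and write $|\cdot|_\TT$ for the distance to the nearest integer.

\smallskip
\emph{The rotation speeds.} For $k\in\Z^m$ let $Q(k)=\prod_j(1+4\pi^2k_j^2)$. We have
$$
\sum_{l\in\Z\setminus\{0\}}(1+4\pi^2l^2)^{-2}\le\frac{2}{16\pi^4}\cdot\frac{\pi^4}{90}=\frac1{720}.
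$$
So the number of $k$ with $Q(k)\le n^{1/10}$ is at most
$$
n^{1/5}\sum_kQ(k)^{-2}\le n^{1/5}e^{m/720}\le n^{0.21}.
$$
If $k\ne0$ and $\alpha$ is uniform on $\TT^m$, then $\langle k,\alpha\rangle$ is uniform on $\TT$. Since $2n^{-1/4}n^{0.21}<1$, a union bound lets us fix $\alpha$ with
\begin{equation}\label{eq:dio}
|\langle k,\alpha\rangle|_\TT\ge n^{-1/4}\qquad\text{whenever }k\ne0\text{ and }Q(k)\le n^{1/10}.
\end{equation}

\emph{The strings.} Write each position $p\in\{0,\dots,n-1\}$ as $p=mq+j$ with $0\le j<m$. For $\theta\in\TT^m$, set
$$
x_\theta(p)=H\big(\sin2\pi(\theta_j+q\alpha_j)\big).
$$
The players receive $x_\theta$ and $x_{\theta'}$, where $\theta$ is uniform and $\theta'$ is chosen in one of two ways.

\smallskip
\emph{The far distribution.} Let $\theta'$ be uniform and independent of $\theta$. Condition on $\theta'$ and fix a cyclic shift of $x_{\theta'}$. Group the positions of $x_\theta$ by $j$. The Hamming distance is then a sum of $m$ independent variables with values in $[0,\lceil n/m\rceil]$, and its mean is $n/2$. By Hoeffding's inequality, it is at most $n/10$ with probability at most
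$$
\exp\Big(-\frac{2(0.4n)^2}{m\lceil n/m\rceil^2}\Big)\le e^{-0.3m}\le n^{-1.2}.
$$
A union bound over the shifts shows that $\sh(x_\theta,x_{\theta'})>n/10$ with probability at least $0.99$.

\smallskip
\emph{The near distribution.} Let $\theta'=\theta+u\alpha+\zeta$, with $\theta,u,\zeta$ independent and $u$ uniform on $\{0,\dots,L-1\}$. The coordinates of $\zeta$ are independent, and each is the difference of two independent gamma variables of shape $\tau$ and scale $1$. Thus
$$
\E|\zeta_j|\le2\tau,\qquad\E e^{2\pi i\langle k,\zeta\rangle}=Q(k)^{-\tau}.
$$
We have $x_{\theta+u\alpha}(p)=x_\theta(p+mu)$ whenever $p+mu<n$, so $\sh(x_\theta,x_{\theta+u\alpha})\le mL$. Adding $\zeta$ changes any given bit with probability at most $2\E|\zeta_j|\le4\tau$. By Markov's inequality,
$$
\PP\big[\sh(x_\theta,x_{\theta'})\ge n/c\big]\le\frac{cmL}n+4\tau c\le0.01 .
$$

\emph{Comparing the two.} For $k\ne0$, let $\lambda_k=\E e^{2\pi i\langle k,u\alpha+\zeta\rangle}$. If $Q(k)>n^{1/10}$, the factor coming from $\zeta$ gives $|\lambda_k|\le n^{-\tau/10}$. Otherwise, summing the geometric series in $u$ and using \eqref{eq:dio} gives
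$$
|\lambda_k|\le\frac1{2L\,|\langle k,\alpha\rangle|_\TT}\le n^{-1/4}\le n^{-\tau/10}.
$$
For measurable sets $S,S'\subset\TT^m$, Parseval's identity and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:rect}
\Big|\PP_{\rm near}[\theta\in S,\theta'\in S']-|S||S'|\Big|
=\Big|\sum_{k\ne0}\lambda_k\,\overline{\widehat{\one_S}(k)}\,\widehat{\one_{S'}}(k)\Big|
\le n^{-\tau/10}\sqrt{|S||S'|}.
\end{equation}

A protocol for $P_c$ answers ``near'' with probability at least $0.89$ under the near distribution, and at most $0.11$ under the far one. Fix its coins so that the difference is at least $1/2$. If it exchanges at most $b$ bits, its transcripts partition $\TT^m\times\TT^m$ into at most $2^b$ rectangles $S\times S'$, whose measures sum to one. Summing \eqref{eq:rect} over them and applying Cauchy--Schwarz again, we find
$$
\tfrac12\le n^{-\tau/10}\,2^{b/2}.
$$
Hence $b\ge(\tau/5)\log_2n-2$, which is the stated bound. The last assertion follows because the players can exchange their sketches.
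\end{proof}

\begin{remark}[Origin of the Method]
Fourier estimates for noise combined with a random group element are used in \cite{KN}, and are turned into communication bounds in \cite{AIK,AK}. Das and Rosendal \cite{DR} place flat tori inside the quotient of $\ell_2(\Z)$ by shifts, to show that its Hilbert distortion is infinite. Here we need binary strings and a sharp dependence on $n$. The gamma noise provides the latter: its mean displacement is $O(\tau)$, while it damps high frequencies enough for the count of vectors $k$ to go through.
\end{remark}

\begin{remark}[Optimality]\label{rem:opt}
Suppose that $\M_s(\{0,1\}^s)$ embeds in $L_1$ with distortion $D$. By \eqref{eq:orb} and Theorem~\ref{thm:hash}, the problem $P_{21D}$ on strings of length $s$ has sketches of constant size. Theorem~\ref{thm:lb} then forces $D=\Omega(\log s)$. This recovers the known lower bound that matches Theorem~\ref{thm:main}.
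\end{remark}

\section{Discussion}\label{sec:end}

The worst-case $L_1$ distortion of EMD on $s$-point clouds in $\ell_1$ is $\Theta(\log s)$, and so is the best approximation achievable by sketches of constant size. For the shift distance on $n$-bit strings, both quantities are $\Theta(\log n)$. Two related questions are not settled here.
\begin{itemize}
\item Arbitrary masses. Theorem~\ref{thm:main} covers probability measures whose masses are multiples of $1/s$. We do not know whether the same bound holds for all measures with $s$ atoms.
\item Intermediate sketch sizes. Theorem~\ref{thm:lb} identifies when constant size suffices for shifts, but it does not determine the optimal size for smaller $c$.
\end{itemize}

\noindent{\it Joint projections.} In \cite{ARP} each projection is pooled separately, which is enough to tell orbits apart. Preserving distances is more demanding: in the Euclidean setting, embeddings built by sorting separate projections of a cloud lose a factor of order at least $\sqrt s$ \cite{DWTFB}. Our cells are defined by many thresholds at once, and the random clocks decide how many are used at each scale.

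\smallskip
\noindent{\it Nonlinear pooling.} The tree embeddings of \cite{Charikar,IT,AIK} are linear in the underlying measure. The map $\Phi$ is not, since it divides one pooled quantity by another. This normalization lets each cloud set the weights of its own tree, with no knowledge of the cloud it will be compared with.

\appendix

\section{From Finite to Infinite Data Spaces}\label{app:inf}

Let $X$ be any subset of an $L_1$ space. Put $Y=\M_s(X)$ and $D=1+17\ln s$, and fix $y_0\in Y$. A finite set $S\subset Y$ containing $y_0$ involves only finitely many points of $X$. The finite case therefore gives a noncontracting $D$-Lipschitz map $f_S$ from $S$ to an $L_1$ space, with $f_S(y_0)=0$. Extend $f_S$ by zero outside $S$.

Choose an ultrafilter on the family of these sets that contains $\{S:y\in S\}$ for every $y\in Y$. For each $y$, the family $(f_S(y))_S$ is bounded by $D\EMD(y,y_0)$, so it defines a point of the ultraproduct of the target spaces. The resulting map is noncontracting and $D$-Lipschitz. An ultraproduct of $L_1$ spaces is isometric to an $L_1$ space \cite{DK}, which completes the proof of Theorem~\ref{thm:main}.

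\section{Computing the Representation}\label{app:comp}

Let $X=\{0,1\}^d$ with unit weights. At most $d$ layers differ from their predecessor, and each of them has $s$ occupied slots. So $\Phi(A)$ has at most $d+sd^2$ nonzero real coordinates, all lying in $[-s,s]$. A coordinate is named by its layer, the revealed bits of its cell, a slot and an index in $\{1,\dots,d\}$. The nonzero coordinates can thus be listed in time polynomial in $s$ and $d$.

For the hash function of Theorem~\ref{thm:hash}, distances are integers, so we may take $r\ge1$ and $\beta\le1$. The Poisson points in $[-s,s]$ on a given axis are drawn and stored when that axis is first needed. Their expected number is at most $2s$. The hash value lists the coordinates that are separated from zero by at least one Poisson point, together with the signed number of such points. This list determines all the intervals, and it is computed in polynomial expected time.

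\end{document}
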